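\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}

\title{Lower Generalization Bounds for GD and SGD\\ from a Single Bernoulli Quadratic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the excess risk lower bounds of Zhang, Teng and
Zhang for Gradient Descent (GD) and Stochastic Gradient Descent (SGD) in smooth
stochastic convex optimization. With step-size $\eta$, $T$ iterations and $n$
samples, their main theorem is the bound
$\Omega(\frac1{\eta T}+\frac1n+\frac{\eta T}{n^2})$ for realizable losses when
$\eta T=O(n)$. Their proof combines three instances, one of exponential
dimension. We use only the scalar loss $zw^2/2$ with a Bernoulli variable $z$,
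Markov's inequality and a union bound. The same argument covers both algorithms
and also gives their bound for $\eta T=\Omega(n)$. Their non-realizable bounds
follow from one variance computation. Finally, by a separate construction, we
show that the term $\eta T/n^2$ persists up to $\eta T=n^2$, which disproves
their conjecture on long training.
\end{abstract}

\section{Introduction}

Stability arguments bound the test error of gradient methods on smooth convex
losses in any dimension \citep{hardt,lei,niko}. These bounds eventually grow with
the training horizon $\eta T$, and lower bounds are needed to decide whether the
growth is real. \citet{ztz} proved such lower bounds for GD and SGD in three
settings: non-realizable losses, realizable losses with $\eta T=O(n)$, and
realizable losses with $\eta T=\Omega(n)$.

Most of their work goes into the second setting, and we call that result the
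\emph{main theorem}. They treat each of its three terms with a separate instance.
For the term $\eta T/n^2$ they take $\Theta(e^n/\sqrt n)$ copies of a quadratic in
$n+1$ variables. Stirling's formula and the second moment method locate a copy on
which the sample is a permutation. The algorithm is initialized in that copy, and
a pair of coupled recurrences is estimated, once for GD and once for SGD. We show
that all of these steps can be dropped.

\paragraph{Our contributions.}
Table~\ref{tab} compares the constructions.
\begin{itemize}
\item We prove both realizable theorems, for both algorithms, with one scalar
instance and one argument. Section~\ref{sec:proof} contains the entire proof. The
constants are explicit and the initial point does not depend on the sample.
\item We prove the non-realizable theorems with one instance and without
anti-concentration.
\item As a supplement, on which the other proofs do not depend, we prove the
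realizable bound $\Omega(\min\{\eta T/n^2,1\})$ for arbitrarily long horizons.
\end{itemize}
No proof below relies on a result from the papers we cite.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$ and use the Euclidean norm. A variable with law
$\mathrm{Bern}(p)$ equals $1$ with probability $p$ and $0$ otherwise. For a
real-valued sample, $\bar z=\frac1n\sum_{i=1}^n z_i$.

\begin{table}[t]
\centering\small
\begin{tabular}{llcc}
\toprule
& & \multicolumn{2}{c}{Dimensions of the instances used}\\
Setting & Order of the lower bound & \citet{ztz} & This work\\
\midrule
Non-realizable & $\frac1{\eta T}+\frac{\eta T}{n}$
 & $1,\ 2$ & $1$ (Thm.~\ref{thm:non})\\[4pt]
Realizable, $\eta T=O(n)$ & $\frac1{\eta T}+\frac1n+\frac{\eta T}{n^2}$
 & $2,\ 2n,\ \Theta(\sqrt n e^n)$ & $1$ (Thm.~\ref{thm:main})\\[4pt]
Realizable, $\eta T=\Omega(n)$ & $\frac1{\eta T}+\frac1n$
 & $2,\ 2n,\ \Theta(\sqrt n e^n)$ & $1$ (Thm.~\ref{thm:long})\\
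\bottomrule
\end{tabular}
\caption{Each row applies to GD and SGD. Our last two rows share one instance.}
\label{tab}
\end{table}

\section{Preliminaries}

An instance of stochastic convex optimization (SCO) consists of a loss $f(w,z)$,
with $w\in\bbR^d$, and a distribution $D$ for $z$. Given a sample
$S=(z_1,\dots,z_n)\sim D^n$, the population and empirical risks are
\[
F(w)=\bbE_{z\sim D}[f(w,z)],\qquad F_S(w)=\frac1n\sum_{i=1}^n f(w,z_i).
\]
Let $w^*$ minimize $F$. The excess risk of $w$ is $F(w)-F(w^*)$. Expectations are
over both the sample and the algorithm.

\subsection{Gradient Methods}
From an initial point $w_1$, the two algorithms iterate
\[
\text{GD: } w_{t+1}=w_t-\eta\nabla F_S(w_t),\qquad
\text{SGD: } w_{t+1}=w_t-\eta\nabla f(w_t,z_{i_t}),
\]
where the indices $i_t$ are uniform on $[n]$ and independent of each other and of
$S$. Both return $\bar w_T=\frac1T\sum_{t=1}^T w_t$. As in \citet{ztz}, we assume
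throughout that $T\ge2$ and $\eta T\ge1$. They also assume $\eta=O(1)$, which
Theorems~\ref{thm:non}--\ref{thm:long} do not need.

\subsection{Smooth Stochastic Convex Optimization}
An instance is \emph{convex and $1$-smooth} if every $f(\cdot,z)$ is convex with a
$1$-Lipschitz gradient. It is \emph{realizable} if $w^*$ minimizes every
$f(\cdot,z)$, and \emph{non-realizable} otherwise.

\section{Overview of Results: The Scale $\min\{\eta T,n\}$}

Two observations drive the simplification. First, both realizable bounds have
order $1/\min\{\eta T,n\}$, because
\[
\frac{\eta T}{n^2}\le\frac Cn\le\frac{C^2}{\eta T}
\qquad\text{whenever }\eta T\le Cn .
\]
So the term $\eta T/n^2$ needs no instance of its own in the range of the main
theorem. Indeed, the optimization bound $\Omega(1/(\eta T))$ of \citet{ztz}
already dominates it there. This removes their exponential construction, and
leaves a planar instance for $1/(\eta T)$ and a $2n$-dimensional one for $1/n$.

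Second, these two remaining terms have a common cause. Suppose that an example
has a nonzero loss only with probability $p$. If $p$ is small compared with
$1/(\eta T)$, the algorithm has too little time to move. If $p$ is small compared
with $1/n$, the sample probably gives it no reason to move. In both cases it
stays near its starting point and has risk of order $p$.

\section{Main Theorems: Lower Bounds in Dimension One}\label{sec:main}

The three subsections below correspond to Sections 4.1--4.3 of \citet{ztz}. All
three theorems hold for the last iterate $w_T$ as well as for $\bar w_T$.

\subsection{Non-realizable Setting}\label{sec:non}

\begin{theorem}\label{thm:non}
For all $\eta,T,n$ there is a convex, $1$-smooth, non-realizable instance on
$\bbR$, with $|w_1-w^*|=1$, on which both GD and SGD satisfy
\[
\bbE[F(\bar w_T)]-F(w^*)\ge\frac1{32}\Big(\frac1{\eta T}+\frac{\eta T}{n}\Big).
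\]
\end{theorem}

The loss is the one that \citet{ztz} use for the second term. When it is started
at $1$ instead of $0$, the two terms appear together as squared bias and
variance. The computation is in Appendix~\ref{app:non}.

\subsection{Realizable Setting: $\eta T=O(n)$}

\begin{theorem}[Main theorem]\label{thm:main}
If $\eta T\le Cn$, there is a convex, $1$-smooth, realizable instance on $\bbR$,
with $|w_1-w^*|=1$, on which both GD and SGD satisfy
\[
\bbE[F(\bar w_T)]-F(w^*)\ge
\frac1{64(2+C)}\Big(\frac1{\eta T}+\frac1n+\frac{\eta T}{n^2}\Big).
\]
\end{theorem}

The hypothesis printed in the original statement is $T=O(n)$, with $\eta=O(1)$.
This is a special case of ours.

\subsection{Realizable Setting: $\eta T=\Omega(n)$}

The bound for long horizons needs no relation between $\eta T$ and $n$.

\begin{theorem}\label{thm:long}
For all $\eta,T,n$ there is a convex, $1$-smooth, realizable instance on $\bbR$,
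with $|w_1-w^*|=1$, on which both GD and SGD satisfy
\[
\bbE[F(\bar w_T)]-F(w^*)\ge\frac1{128}\Big(\frac1{\eta T}+\frac1n\Big).
\]
\end{theorem}

\section{Overfitting under $\eta T=\Omega(n)$}\label{sec:over}

The term $\eta T/n^2$ in the upper bounds of \citet{lei} and \citet{niko} becomes
the largest only when $\eta T>n$. \citet[Section 5]{ztz} conjectured that it can
be removed there, so that the excess risk stays $O(1/n)$ however long one trains.
They supported this with results in dimension one and for linear regression. In
general the term is necessary.

\begin{theorem}\label{thm:over}
For all $\eta\le1$ and all $T,n$ there is a convex, $1$-smooth, realizable
quadratic instance in finite dimension, with a fixed initial point satisfying
$\|w_1-w^*\|=1$, on which both GD and SGD satisfy
\[
\bbE[F(\bar w_T)]-F(w^*)\ge10^{-6}\min\Big\{\frac{\eta T}{n^2},\,1\Big\}.
\]
\end{theorem}

Taking the harder of the instances in Theorems~\ref{thm:long} and~\ref{thm:over}
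extends the three-term bound of the main theorem to all $\eta T\le n^2$, for
$\eta\le 1$. This goes beyond the theorems of \citet{ztz} and plays no part in
proving them. The proof is in Appendix~\ref{app:over}.

\section{Proof of the Main Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:long}]
Let $m=\min\{\eta T,n\}\ge1$ and $p=1/(4m)$, and take
\[
f(w,z)=\tfrac12zw^2,\qquad z\sim\mathrm{Bern}(p),\qquad w_1=1 .
\]
Each loss is convex, $1$-smooth and minimized at $w^*=0$, and $F(w)=pw^2/2$. Both
algorithms have the form
\[
w_{t+1}=(1-\eta g_t)\,w_t ,
\]
with $g_t=\bar z$ for GD and $g_t=z_{i_t}$ for SGD. In both cases $g_t\ge0$ and
$\bbE[g_t]=p$.

Let $X=\eta\sum_{t=1}^Tg_t$. By Markov's inequality, the event $X>1/2$ has
probability at most $2\eta Tp$. It also has probability at most $np$, since it
requires some $z_i$ to equal $1$. Hence
\[
\Pr[X>1/2]\le2mp=1/2 .
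\]
If $X\le1/2$, the iterates stay in $[0,1]$, so step $t$ lowers the iterate by at
most $\eta g_t$. Then $w_t\ge1-X\ge1/2$ for all $t\le T$, and so
$\bar w_T\ge1/2$. Since $F\ge0=F(w^*)$,
\begin{equation}\label{eq:key}
\bbE[F(\bar w_T)]-F(w^*)\ge\frac12\cdot\frac p8=\frac1{64m},
\end{equation}
and likewise for $w_T$. Now $\frac1{\eta T}+\frac1n\le\frac2m$, which gives
Theorem~\ref{thm:long}. If $\eta T\le Cn$, then also
$\frac{\eta T}{n^2}\le\frac Cm$, which gives Theorem~\ref{thm:main}.
\end{proof}

\section{Additional Related Work}

The closest work is \citet{ztz}. Up to constants and dimension, the statements in
Section~\ref{sec:main} are theirs, as is the use of curvature $1/(\eta T)$ to slow
the algorithm down. Our description of their proofs refers to the arXiv version.

Placing the loss on a rare example that the sample misses is a classical device
from PAC lower bounds \citep{blumer}. \citet{sk} apply it to GD on separable data,
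with a three-dimensional instance for the $1/n$ term and a separate argument for
the optimization term. \citet{srebro} use unseen coordinates, and also a scalar
Bernoulli feature with noisy labels, in lower bounds of order $1/\sqrt n$. What
Section~\ref{sec:proof} adds is that the single variable $X$ controls both terms
for both algorithms.

For nonsmooth losses, overfitting of GD was shown by \citet{amir} and
\citet{sekhari}, who inspired the construction with many copies in \citet{ztz}.
Recently \citet{burla} proved a lower bound for projected GD that grows
polynomially with $\eta T$, and noted that it does not apply to smooth losses. We
know of no earlier proof of Theorem~\ref{thm:over}.

\section{Conclusion}

Each lower bound of \citet{ztz} is attained by one scalar quadratic instance, and
the realizable bounds need only a first moment estimate. High dimension enters
only when we go beyond their theorems to show overfitting for $\eta T\gg n$. Our
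instance for that regime has dimension exponential in $\eta T/n$, for
$\eta T\le n^2$, and we leave open whether polynomial dimension suffices.

\appendix

\section{Missing Proofs from Section~\ref{sec:non}}\label{app:non}

The following standard observation lets both appendices treat GD only.

\begin{lemma}\label{lem:jensen}
If every $f(\cdot,z)$ is a convex quadratic, then $\bbE[F(\bar w_T)]$ and
$\bbE[F(w_T)]$ are at least as large for SGD as for GD.
\end{lemma}
\begin{proof}
For SGD, $\bbE[w_{t+1}\mid S,w_t]=w_t-\eta\nabla F_S(w_t)$, which is affine in
$w_t$. By induction, $\bbE[w_t\mid S]$ is the $t$-th iterate of GD. Apply Jensen's
inequality conditionally on $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:non}]
Take $f(w,z)=\frac{w^2}{2\eta T}+zw$ with $z$ uniform on $\{\pm1\}$, and $w_1=1$.
The loss is convex, and $1$-smooth because $\eta T\ge1$. We have
$F(w)=\frac{w^2}{2\eta T}$, and $w^*=0$ minimizes neither loss. With $q=1-1/T$,
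GD reads $w_{t+1}=qw_t-\eta\bar z$, so
\[
w_t=q^{t-1}-(1-q^{t-1})\,\eta T\bar z .
\]
Thus $\bar w_T$ and $w_T$ have the form $a-(1-a)\eta T\bar z$, with $a=1-q^T$ and
$a=q^{T-1}$ respectively. For $T\ge2$ we have
$\frac14\le q^T\le q^{T-1}\le\frac12$, so in both cases $a$ and $1-a$ are at least
$\frac14$. Since $\bbE[\bar z]=0$ and $\bbE[\bar z^2]=1/n$, the expected excess
risk equals
\[
\frac{a^2}{2\eta T}+\frac{(1-a)^2\,\eta T}{2n}
\ge\frac1{32}\Big(\frac1{\eta T}+\frac{\eta T}n\Big).
\]
Lemma~\ref{lem:jensen} transfers the bound to SGD.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:over}}\label{app:over}

\citet{ztz} use the loss $\frac12(\sqrt\alpha\,x-y(z))^2$ to move mass from one
coordinate $x$ to coordinates indexed by single examples. We repeat this coupling
through $K$ levels, moving mass to coordinates indexed by larger and larger
subsets of the sample. Step~3 below is the usual Cauchy--Schwarz bound for
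resistances in series.

\begin{proof}[Proof of Theorem~\ref{thm:over}]
Put $\rho=\min\{\eta T/n^2,1\}$ and $K=\lfloor\rho n/144\rfloor$. If $K=0$, then
$\rho<144/n$ and \eqref{eq:key} suffices. So assume $K\ge1$. By
Lemma~\ref{lem:jensen} it is enough to consider GD.

\paragraph{Step 1: the instance.}
Define
\[
\pi_0=1,\qquad \pi_k=\frac1{\sqrt{kK}}\quad(1\le k\le K),\qquad
h_k=\sqrt{\pi_k\Big/\binom nk}\quad(0\le k\le K).
\]
Since $K\le n/2$, the sequence $h_k$ is nonincreasing. From
$\sum_{k=1}^Kk^{-1/2}\le2\sqrt K$ and $k\pi_k\ge k/K$ we get
\begin{equation}\label{eq:sums}
\sum_{k=0}^K\pi_k\le3,\qquad
\sum_{k=1}^K\frac1{k\pi_k}\le2K,\qquad
\sum_{k=1}^Kk\pi_k\ge\frac K2 .
\end{equation}
Let $z$ be uniform on $[N]$, where $N=n(n+1)$. The vector $w$ has one coordinate
$w(B)$ for each $B\subseteq[N]$ with $|B|\le K$, and all sets $B$ below obey this
size limit. Write $v(B)=w(B)/h_{|B|}$ and set
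\[
f(w,z)=\frac14\sum_{B\ni z}h_{|B|}^2\,\big(v(B)-v(B\setminus\{z\})\big)^2 .
\]
Each term has the form $\frac14(w(B)-a\,w(B\setminus\{z\}))^2$ with $0<a\le1$, so
its Hessian has norm $(1+a^2)/2\le1$. For fixed $z$, different terms involve
disjoint pairs of coordinates. Hence $f(\cdot,z)$ is convex and $1$-smooth, and it
attains its minimum $0$ at $w^*=0$. Let $w_1$ be the unit vector of the coordinate
$\emptyset$.

\paragraph{Step 2: three properties of GD.}
Let $z$ be a test example independent of $S$. With probability at least
$1-\binom{n+1}2/N=\frac12$, the points $z_1,\dots,z_n,z$ are distinct. We work on
this event and regard $S$ as a set. GD reads $w_{t+1}=(I-\eta M)w_t$, where
$F_S(w)=\frac12w^\top Mw$ and $0\preceq M\preceq I$. From now on $v$ refers to
$w=\bar w_T$, and $c_k$ is the average of $v(B)$ over the $k$-element subsets of
$S$.
\begin{enumerate}
\item[(a)] \emph{$v(B)=0$ unless $B\subseteq S$.} For $s\in S$, the sets $B$ and
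$B\setminus\{s\}$ are both contained in $S$ or neither is. So $M$ preserves the
space of vectors supported on subsets of $S$, and this space contains $w_1$.
\item[(b)] \emph{$\sum_{k=0}^K\pi_kc_k=1$.} Let $u(B)=h_{|B|}$ for
$B\subseteq S$, and $u(B)=0$ otherwise. Then $F_S(u)=0$, so $Mu=0$ and
$\langle u,w_t\rangle=\langle u,w_1\rangle=1$ for all $t$. Therefore
$1=\langle u,\bar w_T\rangle=\sum_k\binom nkh_k^2c_k=\sum_k\pi_kc_k$.
\item[(c)] \emph{$F_S(\bar w_T)\le1/(2\eta T)$.} As $\eta\le1$, we have
$(I-\eta M)^2\preceq I-\eta M$, so
$\|w_{t+1}\|^2\le\|w_t\|^2-2\eta F_S(w_t)$. Sum over $t\le T$ and use convexity.
\end{enumerate}

\paragraph{Step 3: every $c_k$ is large.}
For $1\le k\le K$, there are $k\binom nk$ pairs $(B,s)$ with $s\in B\subseteq S$
and $|B|=k$. Over these pairs, $v(B)-v(B\setminus\{s\})$ has average
$c_k-c_{k-1}$. Jensen's inequality and (c) give
\[
\sum_{k=1}^Kk\pi_k(c_k-c_{k-1})^2\le4nF_S(\bar w_T)\le\frac{2n}{\eta T}.
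\]
By Cauchy--Schwarz, \eqref{eq:sums} and $K\le\eta T/(144n)$,
\[
\Big(\sum_{k=1}^K|c_k-c_{k-1}|\Big)^2\le2K\cdot\frac{2n}{\eta T}\le\frac1{36}.
\]
By (b) and \eqref{eq:sums}, some $c_k$ is at least $1/3$. Hence every $c_k$ is at
least $1/6$.

\paragraph{Step 4: the test loss.}
In $f(\bar w_T,z)$, keep only the sets $B=A\cup\{z\}$ with $A\subseteq S$. Since
$z\notin S$, these have $v(B)=0$ by (a). Jensen's inequality and \eqref{eq:sums}
give
\[
4f(\bar w_T,z)\ge\sum_{k=1}^Kh_k^2\binom n{k-1}c_{k-1}^2
=\sum_{k=1}^K\frac{k\pi_k}{n-k+1}\,c_{k-1}^2\ge\frac K{72n}.
\]
This holds with probability at least $1/2$, and $f\ge0$ always. Finally,
$K\ge\rho n/288$ because $K\ge1$. Therefore
\[
\bbE[F(\bar w_T)]-F(w^*)\ge\frac K{576n}\ge\frac{\rho}{576\cdot288}
\ge10^{-6}\rho .\qedhere
\]
\end{proof}

\begin{thebibliography}{10}

\bibitem[Amir et~al.(2021)]{amir}
I.~Amir, T.~Koren, and R.~Livni.
SGD generalizes better than GD (and regularization doesn't help).
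\emph{COLT}, 2021. arXiv:2102.01117.

\bibitem[Blumer et~al.(1989)]{blumer}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension.
\emph{Journal of the ACM}, 36(4):929--965, 1989.

\bibitem[Burla and Livni(2026)]{burla}
T.~Burla and R.~Livni.
All ERMs can fail in stochastic convex optimization: Lower bounds in linear
dimension. arXiv:2602.08350, 2026.

\bibitem[Hardt et~al.(2016)]{hardt}
M.~Hardt, B.~Recht, and Y.~Singer.
Train faster, generalize better: Stability of stochastic gradient descent.
\emph{ICML}, 2016.

\bibitem[Lei and Ying(2020)]{lei}
Y.~Lei and Y.~Ying.
Fine-grained analysis of stability and generalization for stochastic gradient
descent. \emph{ICML}, 2020.

\bibitem[Nikolakakis et~al.(2022)]{niko}
K.~E. Nikolakakis, F.~Haddadpour, A.~Karbasi, and D.~S. Kalogerias.
Beyond Lipschitz: Sharp generalization and excess risk bounds for full-batch GD.
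arXiv:2204.12446, 2022.

\bibitem[Schliserman and Koren(2023)]{sk}
M.~Schliserman and T.~Koren.
Tight risk bounds for gradient descent on separable data.
arXiv:2303.01135, 2023.

\bibitem[Sekhari et~al.(2021)]{sekhari}
A.~Sekhari, K.~Sridharan, and S.~Kale.
SGD: The role of implicit regularization, batch-size and multiple-epochs.
\emph{NeurIPS}, 2021. arXiv:2107.05074.

\bibitem[Srebro et~al.(2010)]{srebro}
N.~Srebro, K.~Sridharan, and A.~Tewari.
Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.

\bibitem[Zhang et~al.(2023)]{ztz}
P.~Zhang, J.~Teng, and J.~Zhang.
Lower generalization bounds for GD and SGD in smooth stochastic convex
optimization. arXiv:2303.10758, 2023. Conference version: Generalization lower
bounds for GD and SGD in smooth stochastic convex optimization,
\emph{AISTATS}, PMLR 258:334--342, 2025.

\end{thebibliography}
\end{document}
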